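# OPTIMAL LOCAL CONVERGENCE OF MULTISTEP METHODS FOR NONLINEAR EQUATIONS WITH TWO TO FOUR DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbott and Brent derived $r$-step methods for $\dot x=-J(x)^{-1}f(x)$ which converge to a nonsingular zero of $f$ with $R$-order at least $2^{1/r}$. We determine the best $R$-order available to any deterministic method which, like theirs, evaluates $f$ and its Jacobian $J$ at one point per step. For $n$ equations of Hölder smoothness $\nu$, $2\le\nu\le4$, it is the positive root of $t^{n+1}=2t^n+\nu-2$. An explicit iteration attains this order with no assumption on the relative position of the iterates. It extends to a stable variable-step method which follows the trajectory with order $2r$ when $f$ has $2r$ continuous derivatives. For analytic $f$, no such deterministic method can improve on the value for $\nu=4$ by more than $2^{2-n(n+3)/2}$.

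## 1. Introduction

A zero $x^*$ of $f:D\subset R^n\to R^n$ can often be reached from a poor initial estimate by following the solution of Davidenko's equation

$$\dot x(t)=q(x)=-J(x)^{-1}f(x),\qquad x(0)=x_0. \tag{1.1}$$

We assume throughout that $J(x^*)$ is nonsingular. Abbott and Brent [1] sought integration formulae which are accurate for small steps and converge rapidly to $x^*$ for one particular step length. Their Theorems 4.3 and 4.4 give explicit linear $r$-step methods of order $r-1$ and $R$-order at least $2^{1/r}$. They assume that $q''$ is bounded, as it is when $f$ has bounded third derivatives. This rate falls towards 1 as the accuracy rises, and they found the formulae unstable under changes of step.

Each step of these methods evaluates $f$ and $J$ at one point. We ask how fast any method can converge with the same evaluations. Let $\tau_n(\nu)$ be the positive root of

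$$t^{n+1}=2t^n+\nu-2, \tag{1.2}$$

and let $\sigma_n>2$ be the root of

$$\sum_{d=0}^\infty t^{-\binom{n+d}{n}}=\frac12. \tag{1.3}$$

We prove that $\tau_n(\nu)$ is the optimal $R$-order of deterministic methods for functions of smoothness $\nu$, $2\le\nu\le4$. It exceeds 2 in every dimension when $\nu>2$. For analytic functions the optimum lies between $\tau_n(4)$ and $\sigma_n$.

The scalar problem is well understood. Inverse Hermite interpolation gives order $1+\sqrt3$ with two points, and orders tending to 3 with more (Traub [10]). Van Lith, ten Thije Boonkkamp and IJzerman [11] obtain these rates from multistep formulae. Brent, Winograd and Wolfe [3] proved that 3 cannot be exceeded. Since $\tau_1(4)=1+\sqrt3$ and $\sigma_1=3$, our results extend both the two-point rate and the barrier to systems.

For systems, the difficulty is that earlier iterates may lie in nearly dependent directions. Woźniakowski [14] found no gain from memory under a definition of order which allows them to lie in any position; see also Jankowska [7]. Anderson acceleration does not in general improve a quadratically convergent iteration [5], and Colbrook's proof of the Kung–Traub conjecture [4] concerns scalar methods without memory. The King–Werner method [13] has order $1+\sqrt2$ in every dimension, but it evaluates $f$ and $J$ at different points, so one of its steps counts here as two.

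Section 2 gives definitions and shows that the rate $2^{1/r}$ cannot be improved for the formulae of [1]. Section 3 presents the new methods, whose coefficients depend on the computed values. Section 4 proves the upper bounds, and Section 5 compares the resulting numbers.

## 2. The differential equation and its linear multistep methods

The solution of (1.1) satisfies

$$f(x(t))=e^{-t}f(x_0). \tag{2.1}$$

Norms of vectors are Euclidean, and $c,C$ denote positive constants which may change from line to line.

DEFINITION 2.1. Write $\nu=m+\mu$, with $m$ an integer and $0<\mu\le1$. A function is of *class* $\mathrm{Lip}(\nu)$ if its derivatives of order $m$ exist and are Hölder continuous with exponent $\mu$.

For integer $\nu$, bounded derivatives of order $\nu$ suffice. If $\nu\ge2$ and $f$ is of this class near $x^*$, then so is its local inverse near $0$.

DEFINITION 2.2. A *method* takes a fixed number of starting values, and determines each later point $x_{k+1}$ from the data $x_j,f(x_j),J(x_j)$, $j\le k$. The rule may depend on $k$ and is otherwise arbitrary. The method *breaks down* if the rule is undefined or gives a point outside $D$.

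A Runge–Kutta process is included by counting each stage as a point. The $R$-order of a sequence converging to $x^*$ is

$$\liminf_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k}.$$

At their special step length, the explicit formulae of [1] become

$$x_{m+r}=\sum_{j=0}^{r-1}\alpha_j\big(x_{m+j}+q(x_{m+j})\big),\qquad\sum_j\alpha_j=1,$$

where $\alpha_0\ne0$ if all $r$ steps are used. For $f(x)=x/(1-x)$ this reads $x_{m+r}=\sum\alpha_jx_{m+j}^2$. Put $u_m=-\log|x_m|$ and $b=1+|\log|\alpha_0||$, and start from $u_m=L2^{m/r}$, $0\le m<r$, with $L$ large. Then

$$|u_m-L2^{m/r}|\le b(2^{m/r}-1)$$

for all $m$. Indeed, if this holds at $m,\dots,m+r-1$, then the term $j=0$ dominates the sum. Hence $|u_{m+r}-2u_m|\le b$, which gives the inequality at $m+r$. The $R$-order is therefore exactly $2^{1/r}$, and faster convergence needs a different kind of formula.

## 3. Multistep methods with variable coefficients

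### 3.1. The iteration

Fix $2\le\nu\le4$ and put $\beta=\nu-2$. At the point $x_k$ define

$$y_k=f(x_k),\qquad s_k=\|y_k\|,\qquad v_k=y_k/s_k,\qquad w_k=s_k^\beta,$$

$$K_k=J(x_k)^{-1},\qquad N_k=x_k-K_ky_k.$$

If $s_k=0$ a zero has been found, and the sequence is continued as a constant.

Let $X$ be the local inverse of $f$. When $\beta>0$, the Newton point $N_k$ differs from $x^*$ by approximately $-\frac12s_k^2B[v_k,v_k]$, where $B=X''(0)$. We estimate this term from earlier steps. Once $x_{j+1}$ has been evaluated, set

$$M_j=\frac{K_j-K_{j+1}}{s_j},\qquad b_j=\frac{6(N_j-N_{j+1})+4(K_j-K_{j+1})(y_j+y_{j+1})}{s_j^2}. \tag{3.1}$$

Here $M_j$ approximates $B[v_j,\cdot]$, and $b_j$ is an approximation to $B[v_j,v_j]$ derived from cubic Hermite interpolation.

We keep a set $S_k$ of $n$ indices less than $k$ whose vectors $v_j$ form a basis. Initially $S_0=\{-n,\dots,-1\}$. For these negative indices the $v_j$ are the coordinate vectors, and $w_j=1$, $M_j=0$, $b_j=0$. Step $k\ge0$ is as follows.

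1. Solve $v_k=\sum_{j\in S_k}a_jv_j$. Put $A_k=\max|a_j|$ and $\theta_k=\max|a_j|w_j$, and let $l$ be the least index attaining the second maximum.

2. With all indices in $S_k$, form
$$Q_k=\sum_ja_j^2b_j+2\sum_{i>j}a_ia_jM_iv_j,$$
and set
$$x_{k+1}=\begin{cases}N_k+\frac12s_k^2Q_k&\text{if }A_k\theta_k\le s_0^{1/2},\\ N_k&\text{otherwise.}\end{cases} \tag{3.2}$$

3. Obtain $S_{k+1}$ from $S_k$ by replacing $l$ with $k$.

Since $a_l\ne0$, the stored vectors remain a basis. A step uses one evaluation of $f$ and $J$, and $O(n^3)$ arithmetic operations and storage.

Higher derivatives are also estimated from past iterates by Schnabel and Frank [9] and by Welzel and Hauser [12]. Control of the stored directions goes back at least to Gragg and Stewart [6], and weighted exchange rules appear in Powell's interpolation methods [8].

### 3.2. Local convergence

We make no attempt to keep the basis well conditioned. The proof shows that any loss of conditioning is paid for by a gain in accuracy one step earlier.

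THEOREM 3.1. *Let $2\le\nu\le4$ and let $f$ be of class $\mathrm{Lip}(\nu)$ near $x^*$. For every $x_0$ sufficiently close to $x^*$, the iteration (3.2) is well defined and*

$$\|x_k-x^*\|\le C\exp\big(-c\,\tau_n(\nu)^k\big).$$

*In particular, its $R$-order is at least $\tau_n(\nu)$.*

PROOF. The $v_j$ are unit vectors, so $A_k\ge1/n$. If $\beta=0$, then $A_k\theta_k\ge n^{-2}$. For small $s_0$ the iteration is then Newton's method, and $\tau_n(2)=2$. We may therefore assume $\beta>0$, and we put $\gamma=\min(\beta,1)$.

Let $T=X'''(0)$ if $\nu>3$, and $T=0$ otherwise. Taylor's theorem for $X$ and $X'$ gives

$$\begin{aligned}K_j&=X'(0)+B[y_j,\cdot]+\tfrac12T[y_j,y_j,\cdot]+O(s_j^{\nu-1}),\\ N_j&=x^*-\tfrac12B[y_j,y_j]-\tfrac13T[y_j,y_j,y_j]+O(s_j^\nu).\end{aligned} \tag{3.3}$$

Hence there is a constant $L\ge1$ such that, for $x_k$ near $x^*$,

$$\|x-x^*\|\le\max(s_k^2,\|N_k-x^*\|)\quad\text{implies}\quad\|f(x)\|\le Ls_k^2.$$

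The constants in (3.4)–(3.6) below may depend on $L$, but not on $k$ or $x_0$. Take $Ls_0\le\frac12$. We show by induction that the iterates stay near $x^*$ and satisfy $s_{j+1}\le Ls_j^2$. Suppose this holds for $0\le j<k$, so that the $s_j$ and $w_j$ are nonincreasing up to index $k$.

For $0\le j<k$ we have $y_{j+1}=O(s_j^2)$ and $N_{j+1}=x^*+O(s_j^4)$. Since $B$ is symmetric,

$$B[y_j-y_{j+1},y_j+y_{j+1}]=B[y_j,y_j]+O(s_j^4).$$

Thus (3.3) gives

$$(K_j-K_{j+1})(y_j+y_{j+1})=B[y_j,y_j]+\tfrac12T[y_j,y_j,y_j]+O(s_j^\nu).$$

The cubic terms in $b_j$ cancel, and we obtain

$$b_j=B[v_j,v_j]+O(w_j),\qquad M_j=B[v_j,\cdot]+O(s_j^\gamma). \tag{3.4}$$

If $0\le j<i\le k$, then $s_i\le Ls_j^2$. As $2\gamma\ge\beta$, this gives $s_i^\gamma\le Cw_j$, an inequality which also holds for $j<0\le i$. Consequently

$$M_iv_j=B[v_i,v_j]+O(w_j)\qquad(i,j\in S_k,\ i>j).$$

This estimate and the first in (3.4) hold for negative indices too, since there $w_j=1$. Therefore

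$$\|Q_k-B[v_k,v_k]\|\le C\sum_{i\ge j}|a_i||a_j|w_j\le CA_k\theta_k.$$

Also $\theta_k\ge A_kw_{k-1}$, so $s_k^\gamma\le Cw_{k-1}\le CA_k\theta_k$. By (3.3),

$$\|N_k+\tfrac12s_k^2Q_k-x^*\|\le Cs_k^2A_k\theta_k. \tag{3.5}$$

In the first case of (3.2), the right side is at most $s_k^2$ if $s_0$ is small. In either case, then, $x_{k+1}=x^*+O(s_k^2)$ and $s_{k+1}\le Ls_k^2$, which closes the induction.

Using (3.5) in the first case of (3.2), and $A_k\theta_k>s_0^{1/2}$ in the second, we find that

$$s_{k+1}\le\Gamma s_k^2A_k\theta_k,\qquad\Gamma=Cs_0^{-1/2}\ge1. \tag{3.6}$$

It remains to control $A_k\theta_k$. Let $D_k=|\det(v_j)_{j\in S_k}|$ and

$$\zeta_k=D_k\,\frac{w_{k-1}w_{k-2}\cdots w_{k-n}}{\prod_{j\in S_k}w_j}.$$

The weights are nonincreasing, so $0<\zeta_k\le D_k\le1$, and $\zeta_0=1$. Cramer's rule and Hadamard's inequality give $A_k\le1/D_k\le1/\zeta_k$. The exchange multiplies the determinant by $|a_l|$, so $\zeta_{k+1}=\zeta_k\theta_k/w_{k-n}$. Hence

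$$A_k\theta_k\le w_{k-n}\,\zeta_{k+1}/\zeta_k^2. \tag{3.7}$$

Put $p_k=\Gamma s_k/\zeta_k\ge s_k$ for $k\ge0$, and $p_k=1$ for $k<0$. By (3.6) and (3.7),

$$p_{k+1}\le p_k^2w_{k-n}\le p_k^2\,p_{k-n}^\beta.$$

For small $s_0$ we have $p_0=Cs_0^{1/2}<1$. Thus $u_k=-\log p_k$ is positive for $k\ge0$ and satisfies $u_{k+1}\ge2u_k+\beta u_{k-n}$. Choose $c>0$ with $u_k\ge c\,\tau_n(\nu)^k$ for $0\le k\le n$. By (1.2) this inequality persists for all $k$. Finally $\|x_k-x^*\|\le Cs_k\le Cp_k$. ∎

### 3.3. Variable steps

We now embed (3.2) in an integration formula. For small steps we use a Hermite predictor with a Newton correction, a familiar device in continuation [2].

Fix $r\ge1$ and $h^*>0$, and let $t_0=0$ and $t_{k+1}=t_k+h_k$, where $0<h_k\le h^*$. Let $H_k$ be the polynomial of degree at most $2r-1$ such that, for $k-r<j\le k$,

$$H_k(t_j)=N_j+e^{-t_j}K_jf(x_0),\qquad H_k'(t_j)=-e^{-t_j}K_jf(x_0).$$

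Let $Z_k$ be the point given by (3.2), that iteration being started afresh at $x_k$ unless $h_{k-1}=h^*$. At a fresh start, $Z_k=N_k$. Define

$$x_{k+1}=(1-\omega_k)H_k(t_{k+1})+\omega_kZ_k,\qquad\omega_k=(h_k/h^*)^{2r}. \tag{3.8}$$

This still uses one evaluation per step, and it reduces to (3.2) when the step is held at $h^*$.

THEOREM 3.2. *Suppose that $J$ is nonsingular and $f$ has $2r$ continuous derivatives near $\{x(t):0\le t\le\bar t\}$. Let the steps in $[0,\bar t]$ be at most $h$, with consecutive ratios between fixed positive bounds. Allow an error of at most $\varepsilon$ in each of the $r$ starting values and in each application of (3.8). Then, for sufficiently small $h$ and $\varepsilon$,*

$$\|x_k-x(t_k)\|\le C(h^{2r}+\varepsilon),\qquad t_k\le\bar t.$$

PROOF. Put $e_j=\|x_j-x(t_j)\|$. The value $H_k(t_j)$ is a Newton step from $x_j$ for equation (2.1) at $t_j$, so it equals $x(t_j)+O(e_j^2)$. Also $H_k'(t_j)=\dot x(t_j)+O(e_j)$.

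The bounds on the step ratios make the Hermite coefficients at $t_{k+1}$ of size $O(1)$ for values and $O(h)$ for derivatives. The interpolation error for $x(t)$ is $O(h^{2r})$, and $Z_k=N_k$ is bounded. Thus, while the $e_j$ remain small,

$$e_{k+1}\le C_1h^{2r}+\varepsilon+C_1\max_{k-r<j\le k}(e_j^2+he_j).$$

For small $h$ and $\varepsilon$, induction gives $e_k\le(C_1+2)(h^{2r}+\varepsilon)$. ∎

Suppose these hypotheses hold for every $\bar t$, that $x(t)\to x^*$, and that Theorem 3.1 applies at $x^*$. For large $\bar t$ and then small $h$ and $\varepsilon$, the last computed point lies in the neighbourhood given by that theorem. The step may then be raised to $h^*$ at once, and in exact arithmetic convergence follows with $R$-order at least $\tau_n(\nu)$, whatever the value of $r$.

## 4. Upper bounds for general methods

### 4.1. General theory

Following the idea of [3], we construct $f$ while the method runs, altering it without disturbing the values already supplied.

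DEFINITION 4.1. A class of functions on $D$ has *bound* $t$ if there is a procedure of the following kind. At stage $k=0,1,\dots$ it announces a point $z_k\in D$, receives an arbitrary point $\xi_k\in D$, and returns a vector and a matrix. Whatever points it receives, there is an $f$ in the class for which the returned values are $f(\xi_k)$ and $J(\xi_k)$, the $z_k$ tend to a nonsingular zero $x^*$ of $f$, and

$$\limsup_{k\to\infty}\Big(\log^+\frac1{\|\xi_k-x^*\|}\Big)^{1/k}\le t. \tag{4.1}$$

LEMMA 4.1. *Suppose a class has bound $t>1$. For every method there is an $f$ in the class, and there are starting values arbitrarily close to its zero $x^*$, from which the method either breaks down or gives*

$$\liminf_{k\to\infty}\Big(\max_{j\le k}\log^+\frac1{\|x_j-x^*\|}\Big)^{1/k}\le t. \tag{4.2}$$

*In particular, no method is locally convergent with $R$-order greater than $t$ for every function in the class.*

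PROOF. We interleave countably many runs of the method. Divide the stages into the blocks $b!\le k+1<(b+1)!$, $b\ge1$, and assign infinitely many blocks to each run. A run takes as starting values the points $z_k$ announced at its first stages. At each of its stages it submits its next point. If it has broken down, we submit any point of $D$ instead.

All the runs see the same final $f$, and their starting values tend to $x^*$. At the ends of the blocks of a given run, the proportion of all stages so far which belong to that run tends to 1. Hence (4.1) implies (4.2) for every run that does not break down. ∎

### 4.2. Finite smoothness

THEOREM 4.1. *For $2\le\nu\le4$, the functions $f:R^n\to R^n$ of class $\mathrm{Lip}(\nu)$ with $\|J-I\|\le\frac12$ have bound $\tau_n(\nu)$. Thus the $R$-order in Theorem 3.1 is optimal among all methods.*

PROOF. Take a small $\varepsilon\le\frac14$, put $\rho_k=1$ for $k<0$, and define

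$$\rho_k=\varepsilon2^{-k}\rho_{k-1}^2\rho_{k-1-n}^\beta,\qquad k\ge0.$$

Then $\rho_k\le\rho_{k-1}/4$. The numbers $\log(1/\rho_k)$ satisfy a linear recurrence with characteristic equation (1.2) and forcing term $O(k+1)$, so they are $O(\tau_n(\nu)^k)$.

Start with $f_0(x)=x$, $z_0=0$ and a hyperplane $\Pi_{-1}$ at distance 1 from $z_0$. On receiving $\xi_k$, choose a hyperplane $\Pi_k$ containing the points $\xi_j$ with $\max(0,k-n+1)\le j\le k$. Obtain $z_{k+1}$ by moving $z_k$ a distance $\rho_k$ along a normal, away from $\Pi_k$. Then $\operatorname{dist}(z_{k+1},\Pi_k)\ge\rho_k$. The later moves total at most $\rho_k/3$, so

$$\|z_i-\xi_j\|\ge\rho_j/2\qquad(i>j). \tag{4.3}$$

We next make $z_{k+1}$ the zero. Fix a smooth function $\chi$ equal to 1 for $\|x\|\le\frac14$ and to 0 for $\|x\|\ge\frac13$. Put $R=\rho_{k-1-n}$ and $a=\operatorname{dist}(z_k,\Pi_{k-1})\ge\rho_{k-1}$, and let

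$$g_k(x)=R^\nu\,\chi\Big(\frac{x-z_k}R\Big)\frac{\operatorname{dist}(x,\Pi_{k-1})^2}{(R+a)^2}.$$

This is $R^\nu$ times a function of $(x-z_k)/R$ whose derivatives of each order are bounded independently of $k$. Since $R\le1$, the Hölder norm of $g_k$ in $\mathrm{Lip}(\nu)$ is at most $C$.

Both $g_k$ and its gradient vanish at $\xi_0,\dots,\xi_{k-1}$. The last $n$ of these points lie on $\Pi_{k-1}$, and by (4.3) the others lie outside the support. Moreover

$$g_k(z_{k+1})\ge R^\nu\frac{a^2}{4(R+a)^2}\ge\frac{R^\beta\rho_{k-1}^2}{16}.$$

Define

$$f_{k+1}(x)=f_k(x)-\frac{g_k(x)}{g_k(z_{k+1})}f_k(z_{k+1}),$$

and return the value and Jacobian of $f_{k+1}$ at $\xi_k$.

While $\|f_k'-I\|\le\frac12$ we have $\|f_k(z_{k+1})\|\le2\rho_k$, so $f_{k+1}-f_k$ has Hölder norm at most $C\varepsilon2^{-k}$. For small $\varepsilon$ the Jacobian bound therefore persists, and $f_k$ converges to a function $f$ of the stated class. This function agrees with all the returned values and vanishes at $x^*=\lim z_k$. Finally, (4.3) gives $\|\xi_k-x^*\|\ge\rho_k/2$, and (4.1) follows. ∎

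### 4.3. Analytic functions

For analytic $f$ we replace the cut-off functions by squares of functions vanishing at the earlier points.

Let $\Omega$ be the real ball $\|x\|<\frac12$. Let $\mathcal H$ be the Hilbert space of real power series $g=\sum g_\alpha x^\alpha$ with $\|g\|^2=\sum g_\alpha^2<\infty$. On the complex ball of radius $\frac34$, $g$ and each of its derivatives are bounded by constant multiples of $\|g\|$. Multiplication by a polynomial has norm at most the sum of the moduli of its coefficients.

For a finite set $Y\subset\Omega$, a point $z\in\Omega\setminus Y$ and $d\ge0$, let $V_d(Y,z)$ consist of those $g\in\mathcal H$ which vanish on $Y$ and have no Taylor terms of degree less than $d$ at $z$. Let $L_d$ send $g\in V_d$ to its Taylor form of degree $d$ at $z$, where forms carry the Euclidean norm of their coefficients. This map is onto, with kernel $V_{d+1}$.

Put $\delta(Y,z)=\|L_0\|$, so that $0<\delta<2$. List the singular values of $L_1$ in decreasing order, then those of $L_2$, and so on, as $\eta_1,\eta_2,\dots$. If $\eta_m$ belongs to $L_{d_m}$, then

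$$d_m>d\iff m\ge\binom{n+d}n. \tag{4.4}$$

Define $\Delta_m(Y,z)=\delta\eta_1\cdots\eta_m$. Multiplying a unit $g\in V_0$ with $g(z)=\delta$ by forms in $x-z$ shows that $\eta_m\ge c\delta$. Hence, with $c$ depending only on $n$ and $M$,

$$\Delta_M\ge c\,\delta^{M+1}. \tag{4.5}$$

We need one fact from linear algebra. Let a bounded map $L$ take a Hilbert space onto $R^p$, with singular values $\lambda_1\ge\dots\ge\lambda_p$. Let a functional $\ell$ have norm $\kappa>0$, and norm $\kappa'$ on $\ker L$. Then the singular values of $L$ restricted to $\ker\ell$ satisfy

$$\lambda_i'\ge\lambda_{i+1}\quad(i<p),\qquad\prod_i\lambda_i'=\frac{\kappa'}\kappa\prod_i\lambda_i. \tag{4.6}$$

The inequality is interlacing. The identity follows by computing the Gram determinant of $\ell$ and the components of $L$, orthogonalising once with $\ell$ first and once with $\ell$ last.

LEMMA 4.2. *There are positive constants $c_0,c_1,c_2,\dots$, depending only on $n$, with the following property. Let $M\ge1$, $\|z\|\le\frac14$, $\delta=\delta(Y,z)$, $0<\rho\le c_0\delta^2$ and $\xi\in\Omega$, and put $Y'=Y\cup\{\xi\}$. Then there is a point $z'\in\Omega\setminus Y'$ such that*

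$$\|z'-z\|\le\rho,\qquad\|z'-\xi\|\ge c_M\rho,\qquad\delta(Y,z')\in[\delta/2,2\delta],$$

*and*

$$\Delta_{m-1}(Y',z')\ge c_M\,\rho^{d_m}\delta^{-1}\Delta_m(Y,z),\qquad1\le m\le M. \tag{4.7}$$

PROOF. The constants $c,C$ here depend only on $n$ and $M$. If $\xi\in Y$, take $z'=z$. This suffices because $\|z-\xi\|\ge c\delta$, $\eta_m\le C$ and $\rho^{d_m}\le C\delta$.

Otherwise, let $\kappa_0>0$ be the norm of evaluation at $\xi$ on $V_0$. Normalise the vectors of $V_0$ which represent evaluation at $z$ and at $\xi$, choosing the sign of the second so that their inner product is nonnegative. Their mean $G$ satisfies

$$\|G\|\le1,\qquad\delta/2\le G(z)\le\delta,\qquad\kappa_0/2\le|G(\xi)|\le\kappa_0.$$

On the complex ball $\|x-z\|\le2\rho$ we have $G(x)/G(z)=1+O(\rho/\delta)$. Choose $c_0$, depending only on $n$, so that $\rho\le\frac18$ and this ratio is within $\frac12$ of 1. Unit vectors of $\mathcal H$ are uniformly Lipschitz on $\Omega$, so we may also arrange that $\delta(Y,z')\in[\delta/2,2\delta]$ for every real $z'$ with $\|z'-z\|\le\rho$. No such $z'$ lies in $Y$, since $G(z')\ne0$.

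*Moving the centre.* Let $1\le d\le d_M$, $g\in V_d(Y,z)$, $\|g\|\le1$ and $F=L_dg$. Since $\rho/\delta\le c_0\delta$, on the same complex ball we have

$$G(z)g(x)/G(x)=F(x-z)+E(x),\qquad|E(x)|\le C\delta\rho^d.$$

By Cauchy's estimates, the Taylor coefficients of $E$ of degree $i\le d$ at $z'$ are $O(\delta\rho^{d-i})$. Let $E_{z'}$ be its Taylor polynomial of degree $d-1$ there. The corresponding Taylor polynomial of $G(z)g/G$ is

$$W(x)=F(x-z)-F(x-z')+E_{z'}(x),$$

whose coefficients are $O(\rho)$. Therefore

$$\tilde g=g-GW/G(z)$$

lies in $V_d(Y,z')$, has norm at most $C$, and has Taylor form $F+O(\delta)$ of degree $d$ at $z'$.

The discrepancy in this form can be removed by subtracting $G(x)U(x-z')/G(z')$, where $U$ is a form of size $O(\delta)$. This function also has norm at most $C$. Thus the image of the unit ball under $L_d$ at $z$ is contained in $C$ times its image at $z'$, and

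$$\eta_m(Y,z')\ge c\,\eta_m(Y,z),\qquad m\le M. \tag{4.8}$$

*Choosing the centre.* For each $d=1,\dots,d_M$, choose $g$ above so that $\|F\|$ equals $\mu_d$, the largest singular value of $L_d$ at $(Y,z)$. Then

$$\tilde g(\xi)=\frac{G(\xi)}{G(z)}\big(P_d(z')-E_{z'}(\xi)\big), \tag{4.9}$$

where

$$P_d(z')=G(z)g(\xi)/G(\xi)-F(\xi-z)+F(\xi-z').$$

Write $z'=z+\rho u$ with $\|u\|\le1$. As a polynomial in $u$, $P_d$ has leading form $(-\rho)^dF(u)$, so its maximum modulus is at least $c\mu_d\rho^d$. The first coordinate of $z'-\xi$ is a polynomial in $u$ with maximum modulus at least $\rho$.

Normalise these $d_M+1$ polynomials to have maximum modulus 1 on the unit ball. A product of nonzero polynomials is nonzero, so by compactness their product has maximum modulus at least $c$. Where this maximum is attained, every factor has modulus at least $c$. We thus obtain a single $z'$ with

$$s:=\|z'-\xi\|\ge c\rho,\qquad|P_d(z')|\ge c\mu_d\rho^d\quad(1\le d\le d_M).$$

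Let $\kappa_d$ be the norm of evaluation at $\xi$ on $V_d(Y,z')$. The function $G(x)\big((x-z')^T(\xi-z')/s\big)^d$ shows that $\kappa_d\ge c\kappa_0s^d$. Also

$$|E_{z'}(\xi)|\le C\delta\sum_{i<d}\rho^{d-i}s^i\le C\delta s^d.$$

Hence (4.9) gives $\kappa_0|P_d(z')|/\delta\le C|\tilde g(\xi)|+C\kappa_0s^d\le C\kappa_d$, and so

$$\kappa_d/\kappa_0\ge c\,\mu_d\rho^d/\delta. \tag{4.10}$$

*Adding the point.* Let $d=d_m$, and suppose $\eta_m$ is the $i$th singular value of $L_d$. Then $\Delta_{m-1}$ is the product of all the singular values of $L_0,\dots,L_{d-1}$ and the first $i-1$ of $L_d$.

Apply (4.6) at $z'$, with $\ell$ evaluation at $\xi$. On passing from $Y$ to $Y'$, the product belonging to $L_j$ is multiplied by $\kappa_{j+1}/\kappa_j$. The first $i-1$ new singular values of $L_d$ are at least the old ones numbered $2,\dots,i$. With (4.8), this gives

$$\Delta_{m-1}(Y',z')\ge c\,\frac{\kappa_d}{\kappa_0}\,\frac{\Delta_m(Y,z)}{\mu_d}.$$

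Now (4.7) follows from (4.10). ∎

THEOREM 4.2. *The analytic functions $f:\Omega\to R^n$ with $\|J-I\|\le\frac12$ have bound $\sigma_n$. Thus no method is locally convergent with $R$-order greater than $\sigma_n$ for all analytic $f$.*

PROOF. Choose integers $m(k)\ge1$ tending to infinity so slowly that $c_{m(k)}\ge c_1/(k+1)$. For a small $\varepsilon>0$, put $\varepsilon_k=\varepsilon^{k+1}/(k+1)!$. Start with $f_0(x)=x$ and $z_0=0$, and write

$$Y_k=\{\xi_0,\dots,\xi_{k-1}\},\qquad\delta_k=\delta(Y_k,z_k),\qquad\rho_k=\varepsilon_k\delta_k^2.$$

On receiving $\xi_k$, obtain $z_{k+1}$ from Lemma 4.2 with $M=m(k)$ and $\rho=\rho_k$. Enlarging $Y$ cannot increase $\delta$, so $\delta_{k+1}\le2\delta_k$ and $\rho_{k+1}\le4\varepsilon\rho_k/(k+2)$. For small $\varepsilon$, therefore, $\|z_k\|\le\frac14$ throughout, and $x^*=\lim z_k$ satisfies

$$\|\xi_k-x^*\|\ge\frac{c_1\rho_k}{2(k+1)}. \tag{4.11}$$

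Choose a unit $g_k\in\mathcal H$ vanishing on $Y_k$ with $g_k(z_{k+1})\ge\delta_k/2$. Set

$$f_{k+1}(x)=f_k(x)-\frac{g_k(x)^2}{g_k(z_{k+1})^2}f_k(z_{k+1}),$$

and return the value and Jacobian of $f_{k+1}$ at $\xi_k$. Earlier values and Jacobians are preserved.

While $\|f_k'-I\|\le\frac12$ on $\Omega$, the change is $O(\rho_k/\delta_k^2)=O(\varepsilon_k)$ on the complex ball of radius $\frac34$. For small $\varepsilon$ the Jacobian bound therefore persists. The $f_k$ converge to an analytic $f$ which agrees with the returned values and vanishes at $x^*$.

It remains to estimate $u_k=\log(2/\delta_k)>0$. Fix $M$. For large $k$, apply (4.7) with index $m$ at stage $k-m$, for $m=1,\dots,M$, and then apply (4.5). This gives

$$u_k\le\sum_{m=1}^M(2d_m-1)u_{k-m}+(M+1)u_{k-M}+O(k\log k). \tag{4.12}$$

Let $t>\sigma_n$. By (4.4) and (1.3),

$$\sum_{m=1}^\infty(2d_m-1)t^{-m}=\frac1{t-1}\Big(2t\sum_{d=0}^\infty t^{-\binom{n+d}n}-1\Big)<1.$$

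We may therefore choose $M$ with $\sum_{m\le M}(2d_m-1)t^{-m}+(M+1)t^{-M}<1$. Induction in (4.12) then gives $u_k=O(t^k)$. By (4.11), $\log^+(1/\|\xi_k-x^*\|)=O(t^k)$ for every $t>\sigma_n$, which proves (4.1). ∎

## 5. Numerical values

Equation (1.3) may be written

$$t-2t^{-n}=2+2\sum_{d\ge2}t^{1-\binom{n+d}n}.$$

The left side has derivative greater than 1 and equals 2 at $\tau_n(4)$. Since $\sigma_n>2$, it follows that

$$0<\sigma_n-\tau_n(4)\le2^{2-n(n+3)/2}. \tag{5.1}$$

Table 1 lists the roots of (1.2) and (1.3). For comparison, the three-step and four-step formulae of [1] have $R$-orders $1.2599$ and $1.1892$.

TABLE 1

| $n$ | $\tau_n(3)$ | $\tau_n(4)$ | $\sigma_n$ |
|---|---|---|---|
| 1 | 2.4142 | 2.7321 | 3 |
| 2 | 2.2056 | 2.3593 | 2.3801 |
| 3 | 2.1069 | 2.1903 | 2.1917 |
| 4 | 2.0560 | 2.1024 | 2.1024 |

By (1.2) and (5.1), for each fixed $\nu\ge2$ the optimal $R$-order is

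$$2+\big(\min(\nu,4)-2+o(1)\big)2^{-n}\qquad(n\to\infty).$$

For analytic functions it has the same form as for $\nu=4$. Smoothness beyond the fourth derivative thus adds nothing to the leading term of the gain over Newton's method.

## 6. Conclusion

Once the coefficients may depend on the computed values, accuracy in following (1.1) need not slow the final convergence. With one evaluation of $f$ and $J$ per step, the best $R$-order of a deterministic method at a nonsingular zero is exactly $\tau_n(\nu)$ for smoothness $2\le\nu\le4$. For smoother functions and $n\ge2$ we have not determined the optimum exactly, but (5.1) confines it to a short interval. The rates are asymptotic and assume exact arithmetic, and we have not tested the methods in finite precision.
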